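\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Diffusion Multi-unit Auctions beyond the First-Layer Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sale of $K$ identical items to buyers who have diminishing marginal values and can join only by invitation. Liu, Lian and Zhao gave a truthful, non-wasteful auction for this problem. It needs a prior bound on the network and guarantees the welfare and revenue of VCG among the seller's neighbors. We remove the prior and strengthen the guarantee. On trees, our deterministic mechanism keeps their welfare bound and earns at least the revenue of VCG among the seller's entire subtrees, each acting as one bidder with at most $d(d-1)$ of its marginal values deleted. Here $d$ is the largest demand of an invited buyer, which the seller need not know. With no deletion, the two bounds are unattainable for deterministic truthful, individually rational mechanisms, even with two items and three buyers. On graphs with mutual acquaintance, we obtain the analogous guarantees at truthful reports, including full efficiency if no buyer separates another from the seller. On arbitrary directed graphs, we obtain them for all reports, counting the first marginal value of every buyer and all marginal values of the buyers whom no $K$ others can cut off.
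\end{abstract}

\section{Introduction}
The Vickrey--Clarke--Groves (VCG) mechanism sells identical items efficiently to a given set of buyers~\cite{vickrey,clarke,groves}. If marginal values are diminishing, its revenue can only rise when buyers are added. A seller who knows few buyers would therefore like them to bring in their acquaintances. The buyers have no reason to do so, since each newcomer is a competitor.

Diffusion auctions are designed so that inviting all neighbors and bidding truthfully is a dominant strategy. The information diffusion mechanism (IDM) of Li et al.~\cite{idm} achieves this for one item without a deficit. For $K$ items and diminishing marginal values, Liu, Lian and Zhao~\cite{ldm} proposed the layer-based diffusion mechanism (LDM). Their main result is that LDM is individually rational, incentive compatible and non-wasteful, and that its welfare and revenue are at least those of VCG in the first layer, that is, among the seller's neighbors.

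This result has two limitations. LDM must be given a bound $\mu$ on the number of non-leaf children of any buyer. Also, the first-layer benchmark is what the seller would get by ignoring all invitations, so it promises no gain from diffusion. Later mechanisms dispense with $\mu$, but we know of no stronger revenue guarantee for this setting.

In this paper, we divide the network into \emph{branches}, which on a tree are the subtrees of the seller's neighbors. Our target is the revenue $R^*$ of VCG when each branch bids the pooled demand of all its members. We propose the branch-based diffusion mechanism (BDM). Its three versions below are deterministic, individually rational and incentive compatible. They run in polynomial time, use no prior information and pay no rewards.
\begin{itemize}
\item \textbf{Trees} (Section~\ref{sec:trees}). The mechanism is non-wasteful and has at least the first-layer welfare. Its revenue is at least that of VCG among the branches after at most $d(d-1)$ marginal values are deleted from each. Here $d$ is the largest number of units wanted by a buyer outside the first layer. For $d\le1$ the revenue equals $R^*$.
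\item \textbf{Graphs with mutual acquaintance} (Theorem~\ref{thm:mutual}). The same guarantees hold whenever the reported links agree, in particular at truthful reports. The place of the first layer is taken by all buyers who have no indispensable inviter.
\item \textbf{Arbitrary directed graphs} (Theorem~\ref{thm:graph}). The mechanism is non-wasteful for all reports. It attains $R^*$ and the enlarged welfare benchmark, both computed with only the first marginal value of each buyer whom $K$ others can cut off. This implies the guarantees in the main result of~\cite{ldm}, without $\mu$.
\end{itemize}
Theorem~\ref{thm:imp} shows that some loss against $R^*$ is unavoidable for deterministic mechanisms that keep the first-layer welfare, even if they may pay rewards.

\section{The Model}
We use the model of~\cite{ldm}. A seller $s$ has $K\ge1$ identical items and a nonempty set $r_s$ of neighbors, called the \emph{first layer}. Buyer $i$ has marginal values $v_i^1\ge\dots\ge v_i^K\ge0$ and a set $r_i$ of neighbors. She reports a nonincreasing, nonnegative vector $\hat v_i$ and a set $\hat r_i\subseteq r_i$. The reported graph has arcs from $s$ to $r_s$ and from each $i$ to the buyers in $\hat r_i$. A \emph{chain} to $i$ is a simple path from $s$ to $i$, and $i$ is \emph{valid} if she has one.

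A mechanism gives buyer $i$ a number $\pi_i$ of units and charges her $p_i$, so her utility is $\sum_{j\le\pi_i}v_i^j-p_i$. It reads only the reports of valid buyers, and the others receive and pay nothing. Welfare is the total reported value of the allocated units, and revenue is $\sum_ip_i$.

\begin{definition}
A mechanism is \emph{individually rational} (IR) if a buyer who reports her true values never has negative utility. It is \emph{incentive compatible} (IC) if $(v_i,r_i)$ is an optimal report for $i$ whatever the others report. It is \emph{non-wasteful} if it always allocates all $K$ units.
\end{definition}

Our benchmarks depend on which inviters are indispensable.

\begin{definition}
Buyer $i$ \emph{dominates} a valid buyer $j$ if every chain to $j$ contains $i$. The \emph{core} consists of the valid buyers dominated by no other buyer. The \emph{branch} of a core buyer is the set of buyers she dominates. She is its \emph{head}, and its other members are \emph{followers}.
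\end{definition}

The branches are the subtrees below $s$ in the dominator tree, so they partition the valid buyers. The core contains the first layer and equals it on a tree. We write $B$ for the number of branches. We write $d$ for the largest number of positive marginal values reported by a follower, with $d=0$ if there is no follower.

A bidder can be described by her \emph{demand} $D(\lambda)$, the number of her marginal values that exceed $\lambda\ge0$. For a branch $g$, let $h_g(\lambda)$ be the demand of its head and $t_g(\lambda)$ the total demand of its followers. Let $f_g(\lambda)$ be the number of followers whose demand at $\lambda$ is positive.

\begin{definition}
$R^*$ is the revenue of VCG for $K$ units and one bidder per branch, where bidder $g$ has demand $h_g+t_g$. $R^-$ is the same revenue when bidder $g$ has demand
\[
h_g+\max\{f_g,\;t_g-d(d-1)\}.
\]
\end{definition}

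Thus $R^-$ counts all values of the heads and loses at most the $d(d-1)$ highest values of each branch's followers. At every price it also counts at least one unit for each follower who wants one.

No guarantee stated only in terms of the pooled demands can exceed $R^*$, if the first-layer welfare is to be kept. Indeed, the same pooled demands, capped at $K$, occur on a star, where the mechanism has to be efficient. An efficient IC mechanism on a convex domain is a Groves mechanism~\cite{holmstrom}, and IR at the zero valuation then bounds its payments by those of VCG.

\section{The Existing Mechanisms}\label{sec:existing}
We first review the known guarantees, and then explain what we borrow and what obstacle remains.

\subsection{The Known Guarantees}
The early multi-unit mechanisms GIDM~\cite{gidm} and DNA-MU~\cite{dna} assume unit demand and turned out not to be IC; see~\cite{ldm}. Guo et al.~\cite{guo} repaired DNA-MU and proved that the repaired mechanism has no deficit. For multi-unit demand, Fang et al.~\cite{mudan} proposed MUDAN-$m$, which needs no prior. Its stated guarantees are nonnegative revenue and a $1/K$ fraction of the optimal welfare of the explored buyers. Their meta-mechanisms~\cite{meta} extend this approach to other settings, with no deficit and a first-layer welfare bound. Other results concern unit demand with intermediaries who do not bid~\cite{cna}, or unit demand with bounded values and randomization~\cite{pdm}.

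For $K=1$, $R^*$ is the revenue of IDM; see also Zhang and Tang~\cite{trdm}. Charging a whole referral group for its externality is the idea of the groupwise-pivotal auction of Jeong and Lee~\cite{gpr}. In that auction, truthful bidding is not a dominant strategy.

LDM can be arbitrarily far from $R^*$. Let the seller have two neighbors who value every unit at a small $\varepsilon>0$. Behind each, place a path of $K$ buyers who want one unit at value $1$. LDM sells everything in the first layer, with welfare and revenue $K\varepsilon$. Here $R^*=K$, and our mechanism has welfare and revenue $K$.

\subsection{The Existing Mechanisms and Our Mechanism}
\subsubsection*{Ideas We Borrow}
As in GIDM, we first decide how many units go to each branch. We charge each branch its groupwise externality, as in~\cite{gpr}, and serve buyers in order of distance, as in DNA-MU. On directed graphs we also use the technique of~\cite{mudan,meta} of following the invitations of buyers who can no longer win. The new parts are the bids submitted on behalf of a branch and the rule for distributing its units. Together they ensure that a branch can always resell exactly what it wins, at cost, without creating an incentive to lie.

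\subsubsection*{The Obstacle in Multi-unit Demand}
A head keeps the cheap units that she could buy without inviting anyone, even if a follower values them more. The follower may then exaggerate her second value, so that the branch wins another unit, and consume that unit as her first. Paying the head to step aside does not resolve the problem.

\begin{theorem}\label{thm:imp}
Let $K=2$, let the seller know buyers $a$ and $b$, and let $b$ know a third buyer $c$. No deterministic IR and IC mechanism on this tree always has both the optimal first-layer welfare or more and revenue at least $R^*$. This holds even if negative payments and unsold units are allowed.
\end{theorem}

The proof is in Appendix~\ref{app:imp}. Some marginal values must therefore be left out of the benchmark. The next section shows that $d(d-1)$ per branch suffice, however large the supply and the tree are.

\section{Branch-based Diffusion Mechanism on Trees}\label{sec:trees}
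Our mechanism for trees, BDM-Tree, has three steps.
\begin{enumerate}
\item \textbf{Commit:} Each branch is given a list of bids, covering only units that its members are certain to buy.
\item \textbf{Allocate:} VCG on these lists gives each branch a quota of units and a price for each unit.
\item \textbf{Resell:} The members of the branch take turns buying these units at these prices.
\end{enumerate}

A \emph{bid} is a reported marginal value labeled with its buyer. First-layer buyers submit all $K$ marginal values as bids, and the other buyers submit only their positive ones. A \emph{level} is any pair of a nonnegative value and a buyer, or a special lowest level $\bot$ of value $0$. Levels are ordered by value, and ties are broken by a fixed order of the buyers' names. We denote this order by $\preceq$. To pay a level means to pay its value.

Order each branch by distance from the seller, breaking ties by name, so that the head is first. Let $y_i(z)$ be the number of bids of $i$ that are $\succeq z$. Let $E_i(z)$ be the sum of $y_j(z)$ over the members $j$ before $i$ in her branch. The list $L_g(z)$ contains the members of branch $g$ in order, with member $i$ repeated $y_i(z)$ times.

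\begin{definition}
Let $1\le k\le K$. We say that $k$ is \emph{covered} at $z$ in branch $g$ if
\begin{itemize}
\item $L_g(z)$ has at least $k$ entries, and
\item at least $M-1$ distinct members who come after the owner of the $k$-th entry appear in $L_g(z)$.
\end{itemize}
Here $M$ is the largest number of the first $k$ entries that belong to a single follower, and $M=0$ if they all belong to the head. We say that $k$ is \emph{secured} at $z$ if it is covered at every level $z'\preceq z$. The \emph{committed bid} $w_g^k$ is the highest level at which $k$ is secured. It is absent if there is no such level.
\end{definition}

The idea is that a follower with $M$ bids may have to be skipped during the resale. This can leave $M-1$ units unsold, and the later members are there to take them.

The list does not change when $z$ is raised to the nearest bid of the branch at or above $z$. Hence $w_g^k$, when present, is well defined and is a bid of a member of $g$. If $k$ is covered then so is $k-1$, so $w_g^1\succeq w_g^2\succeq\cdots$. If every follower has at most one bid, the committed bids are simply the $K$ highest bids of the branch, or all its bids if there are fewer.

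The \emph{quota} $n_g$ is the number of committed bids of $g$ among the $K$ highest committed bids of all branches. A branch headed by a first-layer buyer commits $K$ bids, so $\sum_gn_g=K$. The \emph{price} $q_g^k$ is the $(K+1-k)$-th highest committed bid of the other branches, or $\bot$ if there are too few. Thus $q_g^1\preceq\dots\preceq q_g^K$, and
\begin{equation}\label{eq:quota}
k\le n_g\quad\Longleftrightarrow\quad k\text{ is secured at }q_g^k\text{ in branch }g.
\end{equation}

\begin{algorithm}[ht]
\caption{Branch-based allocation and payment}\label{alg:bdm}
\begin{algorithmic}[1]
\REQUIRE A graph rooted at $s$ and the marginal values of its valid buyers;
\ENSURE $\pi$ and $p$;
\STATE Form the ordered branches and set $\pi_i=p_i=0$ for all $i$;
\STATE Compute the committed bids, the quotas and the prices;
\FOR{each branch $g$}
  \STATE $m\gets0$;
  \FOR{each member $i$ of $g$, in order}
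    \STATE $m_i\gets m$;
    \WHILE{$m<n_g$ and $y_i(q_g^{m+1})>\pi_i$ and $E_i(q_g^{m+1})\ge m_i$}
      \STATE $\pi_i\gets\pi_i+1$;\quad $p_i\gets p_i+q_g^{m+1}$;\quad $m\gets m+1$;
    \ENDWHILE
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

BDM-Tree is Algorithm~\ref{alg:bdm} applied to the reported tree. The last test in the loop lets $i$ buy only at prices at which the earlier members together still demand as many units as they took. Her extra bids therefore cannot help her obtain an earlier unit. Coverage needs to be checked only at the submitted bids, so the running time is polynomial. The table collects the notation.

\begin{center}
\begin{tabular}{|l|p{10cm}|}
\hline
\textbf{Notation}&\textbf{Meaning}\\\hline
$y_i(z)$&Number of bids of $i$ at level $z$ or above.\\\hline
$E_i(z)$&Number of such bids of the members before $i$.\\\hline
$w_g^k$&The $k$-th committed bid of branch $g$.\\\hline
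$n_g$, $q_g^k$&The quota of $g$ and the price of its $k$-th unit.\\\hline
$m_i$&Number of units sold in the branch before $i$'s turn.\\\hline
\end{tabular}
\end{center}

For an example, let $K=5$ and omit zero values. The seller knows $a$, with values $(13,7,6,5,1)$, and $b$, with value $(2)$. Buyer $b$ invites $c_1,c_2,c_3$, with values $(12,11)$, $(10,9)$ and $(8)$. The branch of $b$ commits $(12,10,8,8,2)$. For instance, its list at value $9$ is $c_1c_1c_2c_2$, which covers $2$ but not $3$. Buyer $a$ wins one unit at price $2$, and the branch of $b$ wins four units at prices $1,5,6,7$.

Buyer $b$ takes the first of these units. Buyer $c_1$ is skipped, because $b$ has no demand at price $5$. Buyer $c_2$ takes two units and $c_3$ takes the last. The welfare is $42$ and the revenue is $21$. Both LDM and first-layer VCG give welfare $33$ and revenue $1$.

\begin{theorem}\label{thm:ir}
BDM-Tree is IR, and all its payments are nonnegative.
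\end{theorem}
\begin{proof}
A buyer pays only for the units she receives. The price of her $j$-th unit lies between zero and her $j$-th marginal value.
\end{proof}

For incentives, we show that each buyer faces a nondecreasing sequence of posted prices and a purchase limit. Her reported values affect neither. Withholding invitations leaves the prices unchanged and can only lower the limit. The details are in Appendix~\ref{app:ic}.

\begin{theorem}\label{thm:ic}
BDM-Tree is IC.
\end{theorem}

The next two propositions are proved in Appendix~\ref{app:nw}.

\begin{proposition}\label{prop:sw}
The welfare of BDM-Tree is at least the welfare of VCG among the core buyers.
\end{proposition}

\begin{proposition}\label{prop:nw}
Every branch resells its whole quota. Hence BDM-Tree is non-wasteful.
\end{proposition}

Consequently the seller collects exactly the VCG payments for the committed bids. Appendix~\ref{app:rev} bounds these bids from below and proves the following revenue guarantees.

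\begin{theorem}\label{thm:rev}
The revenue of BDM-Tree is at least $R^-$. Moreover, $R^-$ is at least the revenue of VCG among the core buyers, which is at least the revenue of VCG in the first layer.
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $\tau$ be the $(K+1)$-th highest marginal value reported by the valid buyers, or $0$ if there is none. The revenue of BDM-Tree is at least $R^*-B(B-1)d(d-1)\tau$. It equals $R^*$ if $d\le1$.
\end{corollary}

Of these results, only Theorem~\ref{thm:ic} uses the tree structure. We prove the others for Algorithm~\ref{alg:bdm} on any graph.

\section{Branch-based Diffusion Mechanism on Graphs}\label{sec:graphs}
On a graph, a buyer who hides a link may cause two other branches to merge. This may change their committed bids and hence her prices. We give two ways to prevent her from gaining. The proofs are in Appendix~\ref{app:graphs}.

Call the true network \emph{mutual} if $j\in r_i$ implies $i\in r_j$ for all buyers $i,j$. Reports are still arbitrary subsets of the true neighbors. In such a network the two ends of a link can be checked against each other, a familiar device in implementation theory~\cite{maskin}.

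\begin{algorithm}[ht]
\caption{BDM-Mutual}
\begin{algorithmic}[1]
\STATE Let $H$ contain the seller's arcs and all links reported by both ends;
\STATE Run Algorithm~\ref{alg:bdm} on the buyers reachable in $H$;
\STATE Call such a buyer $i$ \emph{exposed} if another such buyer $j$ has $i\in\hat r_j$ but $j\notin\hat r_i$;
\STATE Cancel the units and payments of the exposed buyers.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mutual}
On mutual networks, BDM-Mutual is IR and IC, with nonnegative payments. Suppose also that the valid buyers' reports agree on every link, as truthful reports do. Then it allocates all units, its welfare is at least that of VCG among the core buyers, and its revenue is at least $R^-$. In particular, it is then efficient if no buyer dominates another.
\end{theorem}

In a directed network no such check is available. We instead select a set of buyers, which no winner can influence, to submit all their bids. Every other buyer is limited to one unit.

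Rank the buyers by their first marginal values, breaking ties as for levels. Call a set $X$ of buyers \emph{closed} if it contains $r_s$ and contains every buyer invited by a member of $X$ who is not among the top $K$ of $X$. An intersection of closed sets is closed, so there is a least closed set. It is found by starting from $r_s$ and adding invitees until the condition holds.

\begin{algorithm}[ht]
\caption{BDM-Graph}
\begin{algorithmic}[1]
\STATE Compute the least closed set $A$;
\STATE Add an arc from $s$ to each buyer in $A$, making $A$ the first layer;
\STATE For each buyer outside $A$, replace all marginal values after the first by zero;
\STATE Run Algorithm~\ref{alg:bdm} on the resulting graph and values.
\end{algorithmic}
\end{algorithm}

Call a valid buyer \emph{well connected} if no set of at most $K$ other buyers meets all her chains. Every first-layer buyer is well connected. Let $\bar v$ be the profile in which well connected buyers keep all their reported marginal values and the other buyers keep only the first.

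\begin{theorem}\label{thm:graph}
On arbitrary directed networks, BDM-Graph is IR, IC and non-wasteful, with nonnegative payments. For all reports, its welfare is at least that of VCG among the core buyers under $\bar v$, and its revenue is at least $R^*$ computed under $\bar v$. These bounds are at least the welfare and the revenue of VCG in the first layer.
\end{theorem}

If the seller can tolerate unsold units, all marginal values can be counted on directed networks too. We do not claim the first-layer guarantees for this last variant.

\begin{proposition}\label{prop:waste}
Run Algorithm~\ref{alg:bdm} on an arbitrary reported graph, but let each branch commit its $K$ highest bids. This mechanism is IR and IC. It leaves at most $\max\{d-1,0\}$ units unsold per branch, and its revenue is at least $R^*-B\max\{d-1,0\}\tau$.
\end{proposition}

\section{Conclusions}
We have replaced the first-layer revenue guarantee for multi-unit diffusion auctions by one that counts buyers at every depth, and we need no prior bound on the network. On trees, and on mutual networks at truthful reports, the guarantee is VCG among the branches with at most $d(d-1)$ marginal values deleted from each. On graphs the welfare benchmark also grows from the first layer to the core, with the restrictions stated in Theorems~\ref{thm:mutual} and~\ref{thm:graph}. These are comparisons of guarantees, and LDM may still do better on particular instances.

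Two questions remain open. Theorem~\ref{thm:imp} shows that some deletion is necessary, but we do not know whether its order must be $d^2$. We also do not know whether a non-wasteful IC mechanism can guarantee both $R^-$ and the first-layer welfare on all directed networks.

\appendix
\section*{Appendix}

\section{Missing Proof in Section~\ref{sec:existing}}\label{app:imp}
\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Suppose that such a mechanism exists. We identify each buyer with her value vector, and $b$ invites $c$ unless we say otherwise.

For fixed reports of the others, let $P(k)$ be the infimum of $a$'s payment over her reports that yield at least $k$ units, or $\infty$ if there is no such report. Define $T(k)$ in the same way for $c$. Both functions are nondecreasing. By IC they are bounded below, a buyer who receives $k$ units pays the $k$-th entry, and $k$ maximizes her value minus the entry. By IR, $P(0),T(0)\le0$, and a buyer who receives nothing pays at most zero. We use two facts.

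\smallskip
\textbf{Fact 1.} \emph{Let $a=(\alpha,\varepsilon)$ and $b=(\beta,0)$ with $\beta>\varepsilon$. If $b$ receives nothing, then every type of $b$ has utility at least $\beta-\varepsilon$ against the same $a$ and $c$.}

If $b$ hides $c$ and reports $(\varepsilon+\eta,0)$ with $\eta>0$, the welfare bound gives her a unit, and she pays at most $\varepsilon+\eta$. Her truthful utility is therefore at least $\beta-\varepsilon$. If she receives nothing, this amount is paid in money, and any type can obtain it by reporting $(\beta,0)$.

\smallskip
\textbf{Fact 2.} \emph{If $b=(\beta,0)$ and $c=(\gamma,\gamma)$ with $0\le\beta\le\gamma$, then $P(0)=0$, $P(1)\ge\gamma$ and $P(2)=2\gamma$.}

The type $a=(\gamma+\eta,\gamma+\eta)$ must receive both units, and $R^*=2\gamma$. So $2\gamma\le P(2)\le2\gamma+2\eta$ for every $\eta>0$. Her utility is then $2\eta$, which is at least $-P(0)$ and at least $\gamma+\eta-P(1)$. Let $\eta\to0$.

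\smallskip
\textbf{Step 1.} \emph{There is $\alpha_0>0$ with the following property. For all $0<\beta<\alpha<\alpha_0$ and all sufficiently small $\varepsilon>0$, buyer $c$ cannot obtain two units against $a=(\alpha,\varepsilon)$ and $b=(\beta,0)$.}

Let $\Gamma$ be the set of $\gamma>0$ such that $P(1)<2\gamma$ against $b=(0,0)$ and $c=(\gamma,\gamma)$. We first show that, against $a=(\alpha,\varepsilon)$ and $b=(0,0)$,
\begin{equation}\label{eq:T2}
T(2)\le\alpha+\beta/2+2\varepsilon .
\end{equation}

Suppose that $\Gamma$ misses some interval $(0,\alpha_0)$, and use this $\alpha_0$. Take $c=(\gamma,\gamma)$ with $\gamma=\alpha/2+\varepsilon<\alpha$. Then $P(1)=P(2)=\alpha+2\varepsilon$, so $a$ receives nothing. The welfare bound forces both units to go to $c$, and IR gives~\eqref{eq:T2}.

Otherwise take any $\alpha_0$, and choose $\gamma\in\Gamma$ with $\gamma<\beta/2$. Against $c=(\gamma,\gamma)$, buyer $a$ receives exactly one unit once $\varepsilon<2\gamma-P(1)$. The welfare bound gives the other unit to $c$, so $T(1)\le\gamma$. Against $c=(\gamma',\gamma')$ with $\gamma'=\alpha+\varepsilon/2$, buyer $a$ receives nothing by Fact~2, and $c$ must receive both units. Hence $T(2)\le T(1)+\gamma'$, which gives~\eqref{eq:T2}.

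Now suppose that $c$ can obtain two units against $b=(\beta,0)$. For large $Z$, the type $c=(Z,Z)$ then receives both units against both $b=(\beta,0)$ and $b=(0,0)$. By Fact~1, the latter type is paid at least $\beta-\varepsilon$. The revenue at that profile is at most $\alpha-\beta/2+3\varepsilon$. For small $\varepsilon$ this is less than $R^*=\alpha+\varepsilon$, a contradiction.

By changing the unit of money, we assume from now on that $\alpha_0>2$.

\smallskip
\textbf{Step 2.} \emph{If $b=(\beta,0)$ and $c=(\gamma,\gamma)$ with $0<\beta<\gamma<2$, then $P(1)=\gamma$.}

Otherwise choose $\alpha$ with $\gamma<\alpha<\min\{P(1),2\}$. For small $\varepsilon$, the type $a=(\alpha,\varepsilon)$ receives nothing, and $c$ receives at most one unit by Step~1. The welfare is at most $\gamma+\beta<\alpha+\beta$, a contradiction.

\smallskip
\textbf{Step 3.} \emph{Let $a=(\alpha,\delta)$ and $b=(\beta,0)$ with $0<\beta<\delta<\alpha\le2$. Then every type $c=(\gamma,0)$ with $\gamma>\delta$ receives a unit and pays at most $\delta$.}

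Take $c=(\gamma',\gamma')$ with $\delta<\gamma'<\alpha$. By Fact~2 and Step~2, $a$ receives exactly one unit. The welfare must be at least $\alpha+\delta$, so $c$ receives the other. Letting $\gamma'\to\delta$ gives $T(1)\le T(0)+\delta\le\delta$, and the claim follows.

\smallskip
\textbf{Step 4.} \emph{If $b=(\beta,0)$ and $c=(\gamma,0)$ with $0<\beta<\gamma<2$, then $P(1)-P(0)\le(\gamma+\beta)/2$.}

Take $a=(2,\delta)$ with $\beta<\delta<\gamma$. By Step~3 and the welfare bound, $a$ receives exactly one unit. Letting $\delta\to\gamma$ gives $P(2)\ge P(1)+\gamma$. If the claim fails, choose $\alpha$ with
\[
(\gamma+\beta)/2<\alpha<\min\{P(1)-P(0),\gamma\}.
\]
The type $a=(\alpha,\alpha)$ receives nothing, so the welfare is at most $\gamma+\beta<2\alpha$, a contradiction.

\smallskip
\textbf{Step 5.} Let $a=(1,\varepsilon)$ and $b=(0.8,0)$, where $0<\varepsilon<0.01$ is small enough for Step~1. Against $c=(1.05,1.05)$, buyer $a$ receives nothing. By the welfare bound and Step~1, $c$ receives exactly one unit, so $T(1)-T(0)\le1.05$.

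Now fix $c=(1.1,0)$. She receives a unit. So does $a$, since Step~4 gives $P(1)-P(0)\le0.95$. Hence $b$ receives nothing, and Fact~1 applies.

Finally, change $b$ to $(\varepsilon/2,0)$. By Fact~1 she pays at most $-0.8+3\varepsilon/2$. By Step~3, $c$ pays at most $\varepsilon$. By Step~4, $a$ pays at most $P(1)+\varepsilon\le0.55+5\varepsilon/4$. The revenue is at most $-0.25+4\varepsilon<0\le R^*$, a contradiction.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:trees}}
We omit the subscript $g$ on prices and lists when the branch is fixed.

\subsection{Proofs Related to Incentive Compatibility}\label{app:ic}
\begin{lemma}\label{lem:menu}
In Algorithm~\ref{alg:bdm}, fix the prices of a branch, a member $i$, and the order and bids of the members before her. These determine an integer $m$ with the following property. Given the later members and their bids, there is a limit $J\le K-m$, independent of $i$'s bids, such that $i$ receives a $j$-th unit exactly when
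\[
j\le J\quad\text{and}\quad y_i(q^{m+j})\ge j .
\]
She pays $q^{m+j}$ for that unit. Deleting or reordering later members does not increase $J$.
\end{lemma}

\begin{proof}
Run the resale with $K$ in place of $n_g$, and let $m$ be the number of units sold before $i$'s turn. It depends only on the fixed data. The actual resale is this run stopped after $n_g$ sales. Put $k=m+j\le K$. Prices are nondecreasing, while $y_i$ and $E_i$ are nonincreasing. By~\eqref{eq:quota}, buyer $i$ therefore receives a $j$-th unit, at price $q^k$, exactly when
\[
\text{(a) } y_i(q^k)\ge j,\qquad
\text{(b) } E_i(q^k)\ge m,\qquad
\text{(c) } k\text{ is secured at }q^k .
\]

Condition (b) depends only on the fixed data. Assume (a) and (b), and let $z\preceq q^k$. Then $i$ appears in $L(z)$, and $E_i(z)+y_i(z)\ge k$. The first $k$ entries of $L(z)$ are thus the entries of the earlier members, cut off at $k$ or completed to $k$ by copies of $i$. So $M$, the owner of the $k$-th entry, and the set of members up to and including $i$ who appear in $L(z)$ are determined by the fixed data.

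It follows that $k$ is covered at $z$ exactly when the number of members after $i$ who appear in $L(z)$ reaches a threshold determined by the fixed data. Hence, given (b), condition (c) has the same truth value for all bids of $i$ that satisfy (a). Deleting or reordering later members cannot turn it from false to true.

Let $J$ be the number of units that $i$ receives when she has $K$ bids above all prices. Those bids satisfy (a) for every $j$. So for any bids that satisfy (a), conditions (b) and (c) hold exactly when $j\le J$. The previous paragraph also gives the monotonicity of $J$.
\end{proof}

Call a withdrawal of invitations by $i$ \emph{local} if it preserves the prices of her branch and the ordered list of members before her, and only deletes or reorders the members after her.

\begin{lemma}\label{lem:local}
In Algorithm~\ref{alg:bdm}, no buyer gains by combining a local withdrawal, possibly empty, with any report of her values.
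\end{lemma}

\begin{proof}
Her prices come from other branches, so her values do not affect them. Let $m$ and $J$ be given by Lemma~\ref{lem:menu} for her truthful invitations. Every such deviation gives her some number $x\le J$ of units and utility $\sum_{j\le x}(v_i^j-q^{m+j})$. The summands are nonincreasing in $j$. With truthful values, the $j$-th summand is nonnegative if $y_i(q^{m+j})\ge j$ and nonpositive otherwise. Truthful reporting therefore selects a best $x\le J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
On a tree, a withdrawal by $i$ removes only descendants of $i$. They belong to her branch and come after her. So every withdrawal is local, and Lemma~\ref{lem:local} applies.
\end{proof}

\subsection{Proofs Related to Non-wastefulness and Welfare}\label{app:nw}
\begin{proof}[Proof of Proposition~\ref{prop:nw}]
Suppose that a branch sells only $m<n_g$ units. Fix a level $z\succeq q^{m+1}$ and put $S_i=E_i(z)-m_i$. We claim that
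\begin{equation}\label{eq:serve}
S_i\ge0\quad\Longrightarrow\quad\pi_i\ge y_i(z).
\end{equation}
Indeed, $i$'s turn ended at some price $q\preceq z$, before the quota was reached. If $S_i\ge0$, then $E_i(q)\ge E_i(z)\ge m_i$. So her turn ended because $\pi_i\ge y_i(q)\ge y_i(z)$.

Passing from $i$ to the next member changes $S$ by $y_i(z)-\pi_i$. By~\eqref{eq:serve},
\begin{equation}\label{eq:slack}
S_{\mathrm{next}}\le
\begin{cases}
S_i&\text{if }S_i\ge0,\\
y_i(z)-1&\text{if }S_i<0.
\end{cases}
\end{equation}
The head has $S=0$, so the second case occurs only for followers.

Now take $k=m+1$ and $z=q^k$. By~\eqref{eq:quota}, $k$ is covered at $z$. Let $o$ own the $k$-th entry of $L(z)$. If $o$ were the head, she would buy at least $k$ units by~\eqref{eq:serve}. So $o$ is a follower and $M\ge1$. Every follower before $o$ has $y_i(z)\le M$, so~\eqref{eq:slack} gives $S_o\le M-1$.

Let $j=k-E_o(z)$ be the number of $o$'s entries among the first $k$. Then $j\le M$ and $j\le y_o(z)$. If $S_o\ge0$, then
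\[
m_o+\pi_o\ge m_o+j=k-S_o\ge k-M+1 .
\]
If $S_o<0$, then $m_o\ge E_o(z)+1=k-j+1\ge k-M+1$. In both cases at least $k-M+1$ units are sold by the end of $o$'s turn.

Each member $i$ after $o$ has $E_i(z)\ge k>m_i$. By~\eqref{eq:serve}, she buys a unit if she appears in $L(z)$. At least $M-1$ such members appear, so at least $k$ units are sold. This contradicts $k=m+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sw}]
Fix $\lambda\ge0$, and call a level \emph{high} if its value exceeds $\lambda$. Call a sold unit high if its buyer's marginal value for it exceeds $\lambda$. We show that at least $\min\{K,\sum_gh_g\}$ units are high, where $h_g=h_g(\lambda)$. Integrating over $\lambda$ then proves the proposition.

Let $D_g$ be the number of high committed bids of $g$, and let $D=\sum_gD_g$. A head's $k$-th bid secures $k$, so $D_g\ge h_g$. A unit with a high price is high. The first $\min\{h_g,n_g\}$ units of $g$ are also high: if $k\le\min\{h_g,n_g\}$ and $q_g^k$ is not high, then the head buys unit $k$ as her $k$-th unit.

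If $D\le K$, then $n_g\ge D_g\ge h_g$ for all $g$, and we are done. Suppose that $D>K$, so that $n_g\le D_g$ for all $g$. If all $K$ units are high, we are again done.

Otherwise, let unit $k$ of branch $g$ not be high. The high prices of $g$ are those with index greater than $K-(D-D_g)$. Hence $h_g<k\le K-(D-D_g)$. Besides its first $h_g$ units, branch $g$ therefore sells
\[
n_g-K+D-D_g=\sum_{g'\ne g}(D_{g'}-n_{g'})
\]
units at high prices. The total number of high units is at least
\[
h_g+\sum_{g'\ne g}\bigl(D_{g'}-n_{g'}+\min\{h_{g'},n_{g'}\}\bigr).
\]
Each summand is at least $h_{g'}$, because $D_{g'}\ge\max\{h_{g'},n_{g'}\}$.
\end{proof}

\subsection{Proofs Related to Revenue}\label{app:rev}
We need some monotonicity properties of VCG. Results of this kind are well known for substitutes~\cite[and the subsequent auction literature]{vickrey}; we include a proof of the form that we use.

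\begin{lemma}\label{lem:vcg}
With diminishing marginal values, VCG revenue does not decrease when a demand is raised pointwise, a bidder is added, or a bidder is split into two with the same total demand.
\end{lemma}

\begin{proof}
Let the $B$ bidders have demands $D_g$, and put $D=\sum_gD_g$. The optimal welfare is $W=\int_0^\infty\min\{K,D\}\,d\lambda$. The revenue is $\sum_gW_{-g}-(B-1)W$, where $W_{-g}$ is the optimal welfare without $g$. This equals $\int_0^\infty\varphi\,d\lambda$, where
\begin{equation}\label{eq:phi}
\varphi=
\begin{cases}
0&\text{if }D\le K,\\
K-\sum_g\bigl(K-(D-D_g)\bigr)^+&\text{if }D\ge K.
\end{cases}
\end{equation}
The two expressions agree at $D=K$. So $\varphi$ is nondecreasing in every $D_g$, and it is unchanged by adding a bidder with zero demand. For splitting, use $(x-e)^++(y-e)^+\le(x+y-e)^+$ for $x,y\ge0$ and $e=D-K\ge0$.
\end{proof}

\begin{lemma}\label{lem:commit}
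For every $\lambda\ge0$, the number of committed bids of $g$ with value above $\lambda$ is at least
\[
\min\bigl\{K,\;h_g(\lambda)+\max\{f_g(\lambda),\,t_g(\lambda)-d(d-1)\}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $k\ge1$ be at most this number, and let $z_0$ be the lowest bid of the branch with value above $\lambda$. We show that $k$ is covered at every $z\preceq z_0$.

Suppose that $L(z)$ has $h$ entries of the head and $t$ entries of $f$ distinct followers. These numbers are at least $h_g(\lambda)$, $t_g(\lambda)$ and $f_g(\lambda)$. So the list has at least $k$ entries, and one of the two cases below applies. We may assume $M\ge2$, since otherwise there is nothing more to check.

\textbf{Case 1:} $k\le h+f$. The first $k$ entries include $k-h$ entries of followers, and $M$ of them have the same owner. They involve at most $k-h-(M-1)\le f-(M-1)$ followers. So at least $M-1$ followers in the list come later, and $k$ is covered.

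\textbf{Case 2:} $k\le h+t-d(d-1)$. At least $d(d-1)$ entries follow the $k$-th. If $k$ were not covered, at most $M-2\le d-2$ members in the list would follow its owner. Then at most $(d-1)+(d-2)d=d(d-1)-1$ entries would follow the $k$-th, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
By Proposition~\ref{prop:nw}, the members of $g$ pay $q_g^1+\dots+q_g^{n_g}$ in total. This is the VCG payment of $g$ for the committed bids. Capping a demand at $K$ does not affect VCG revenue. Lemmas~\ref{lem:commit} and~\ref{lem:vcg} therefore give revenue at least $R^-$. The demands that define $R^-$ are at least those of the heads, and the heads include the first layer. Lemma~\ref{lem:vcg} gives the other two inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Lowering one demand by one lowers~\eqref{eq:phi} by at most $B-1$. At each $\lambda$, at most $Bd(d-1)$ such steps lead from the demands of $R^*$ to those of $R^-$. Both integrands vanish for $\lambda\ge\tau$. If $d\le1$, each branch commits its $K$ highest bids, so the revenue is exactly $R^*$.
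\end{proof}

\section{Missing Proofs in Section~\ref{sec:graphs}}\label{app:graphs}
\begin{proof}[Proof of Theorem~\ref{thm:mutual}]
Cancellation preserves IR and nonnegative payments. If the valid buyers' reports agree, then $H$ coincides with the reported graph on these buyers, and nobody is exposed. The allocation, welfare and revenue claims then follow from Propositions~\ref{prop:sw} and~\ref{prop:nw} and Theorem~\ref{thm:rev}.

For IC, fix the reports of all buyers other than $i$. If $i$ invites all her neighbors, she is not exposed, because $i\in\hat r_j\subseteq r_j$ implies $j\in r_i$. Let $H$ and $V$ be the graph and its set of reachable buyers in that case. Let $H'$ and $V'\subseteq V$ be those after a deviation. If $i\notin V'$ or $i$ is exposed, her utility is zero and she has not gained.

Otherwise, every link of $H$ inside $V'$ is present in $H'$, since a missing one would expose $i$. Every link of $H$ between $V'$ and $V\setminus V'$ has $i$ as its end in $V'$. So a simple path cannot leave $V'$ and return to it. The buyers in $V'$ thus have the same chains in $H$ and $H'$, and hence the same dominators and distances.

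The buyers in $V\setminus V'$ are dominated by $i$ in $H$, so they are later members of her branch. The withdrawal is therefore local, and Lemma~\ref{lem:local} applies.
\end{proof}

The remaining proofs use two lemmas.

\begin{lemma}\label{lem:outside}
In any directed graph, let a valid buyer $i$ withdraw some invitations. The set of valid buyers outside her branch and the ordered list of members before her do not change. Her branch gains no member.
\end{lemma}

\begin{proof}
Let $b$ be her head. Every valid buyer outside the branch has a chain that avoids $b$. This chain avoids the whole branch, because its initial segment up to a member of the branch would contain $b$. So it survives the withdrawal.

For the same reason, a chain to $b$ contains no follower of $b$. All chains to $b$ survive, and she remains in the core. The members who remain valid are still dominated by her.

Finally, consider a buyer whose distance is at most that of $i$. Her shortest chains use no arc out of $i$, so her distance is unchanged. No distance decreases. Hence the members before $i$ and their order are unchanged.
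\end{proof}

\begin{lemma}\label{lem:closed}
Fix a valid buyer $i$ and the reports of the others. There is a set $A^\circ$, independent of $i$'s report, such that her units and payment in BDM-Graph are always the same as when $A$ is replaced by $A^\circ$.
\end{lemma}

\begin{proof}
Modify the ranking by moving $i$ to the top, and let $A^\circ$ be the least closed set for the modified ranking. Its construction reads neither $i$'s values nor her invitations.

Now fix a report of $i$. Call a set \emph{neutral} if $i$ is outside it or is among its top $K$ in the actual ranking. Subsets of neutral sets are neutral. A neutral set has the same top $K$ in both rankings, so it is closed for one exactly when it is closed for the other.

If $A^\circ$ is neutral, then $A\subseteq A^\circ$ by minimality. So $A$ is neutral too, and $A^\circ\subseteq A$. In the same way, $A=A^\circ$ if $A$ is neutral.

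If neither set is neutral, each contains $i$ and $K$ buyers ranked above her. Whichever set is used, these buyers head branches other than hers, and their first bids are above her first bid. Her first price is then above her first bid, so she receives and pays nothing in both runs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
IR, nonnegative payments and non-wastefulness are inherited from Algorithm~\ref{alg:bdm}.

For IC, Lemma~\ref{lem:closed} lets us treat $A$ as fixed. In the augmented graph all members of $A$ are heads, so every follower has at most one bid. Each branch therefore commits its $K$ highest bids. The prices of a branch then depend only on the bids outside it, and not on how they are grouped. By Lemma~\ref{lem:outside}, every withdrawal is local. Lemma~\ref{lem:local} gives IC for a buyer in $A$. For a buyer outside $A$, the same proof applies with $\min\{J,1\}$ in place of $J$.

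Let $j\notin A$ be valid. Every chain to $j$ leaves $A$, and since $A$ is closed it does so from one of the top $K$ members of $A$. So $j$ is not well connected. Hence the values used by the mechanism are at least $\bar v$.

Adding arcs can only remove domination relations. The core of the augmented graph therefore contains the original core, and Proposition~\ref{prop:sw} gives the welfare bound. For the same reason, the branches of the augmented graph refine the original branches. By Corollary~\ref{cor:gap}, the revenue is that of VCG among these finer branches. By Lemma~\ref{lem:vcg}, this is at least $R^*$ under $\bar v$.

First-layer buyers are heads and keep all their values in $\bar v$. Together with Lemma~\ref{lem:vcg}, this gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:waste}]
IR holds as in Theorem~\ref{thm:ir}. In this variant, $k\le n_g$ exactly when $L_g(q_g^k)$ has at least $k$ entries. This replaces condition (c) in the proof of Lemma~\ref{lem:menu}, and it is implied by (a) and (b). So Lemmas~\ref{lem:menu} and~\ref{lem:local} remain true. The prices of a branch depend only on the bids outside it, so every withdrawal is local by Lemma~\ref{lem:outside}. This proves IC.

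Suppose that a branch sells $m<n_g$ units, and take $z=q_g^{n_g}$. The derivation of~\eqref{eq:serve} and~\eqref{eq:slack} did not use coverage, so both still hold. After the last member, $S$ equals $|L_g(z)|-m\ge n_g-m$. By~\eqref{eq:slack} it is at most $\max\{d-1,0\}$. This bounds the number of unsold units.

Selling all quotas would earn $R^*$. Each price $q_g^k$ with $k\le n_g$ is either $\bot$ or a bid outside the $K$ highest, so its value is at most $\tau$. The revenue bound follows.
\end{proof}

\end{document}
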